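# A Mean-Square Stability Threshold for Large Random Oscillators Networks, Sharp at Zero Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Random Oscillators Network (RON) of Ceni et al. (2024), a reservoir of $N$ heterogeneous damped oscillators coupled through a tanh layer. Their bound on its Jacobian cannot certify stability for any time step $\tau\le1$. We prove a bound on products of Jacobians whose rate depends only on the spectral radius of the coupling and on the mean-square frequency response of the oscillators. We assume i.i.d. couplings (for instance uniform or Gaussian), i.i.d. oscillators from a compact set of stable parameters, and a fixed input dimension. With probability tending to one as $N\to\infty$, three results hold. 1) Below an explicit threshold $\rho_c$, Jacobian products decay at every rate above an explicit $r_*<1$, uniformly over inputs and initial states with a given entrywise bound. 2) At zero bias, neither $r_*$ nor $\rho_c$ can be improved. 3) For zero bias and deterministic scaling of the couplings, the eigenspectrum at the origin has an explicit limit, and its radius tends to $r_*$. Neither the damping nor the time step needs to be small.

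## 1 INTRODUCTION

A reservoir is an untrained recurrent network whose states feed a trained readout. For the readout to be meaningful, the reservoir must forget its initial state. This is the echo state property (Jaeger, 2001).

Ceni et al. (2024) built a reservoir from oscillators with different stiffnesses and dampings. They bounded the norm of its Jacobian (their Theorem 3.1) and enclosed its eigenvalues in disks (their Theorem 3.2). They also found experimentally that the resulting sufficient conditions are too restrictive to be useful. Their estimates treat the coupling matrix as a worst case and see only the extreme oscillators, although both are drawn at random in a RON.

We use this randomness, in the limit of many oscillators and under the assumptions of Section 2.2. We make three contributions.

- We bound Jacobian products below a threshold $\rho_c$, along all trajectories with entrywise bounded data and with a constant independent of $N$. The rate is optimal at zero bias (Theorem 3.1).
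- For zero bias and deterministic scaling, we find the limiting eigenspectrum and spectral radius at the origin (Theorem 3.2). In that setting the echo state property holds below $\rho_c$ and fails above it. Sufficiency needs neither restriction (Proposition 3.3).
- We show that $\rho_c$ is at least twice the threshold of the classical small-gain theorem, and that the ratio is unbounded (Remark 3.4 and Section 5).

## 2 FROM ONE OSCILLATOR TO THE MEAN-SQUARE RESPONSE

We first describe an oscillator as a linear filter, then specify the network, and finally average over the population.

### 2.1 Damped harmonic oscillator

Fix $\tau>0$. An oscillator with stiffness and damping $\theta=(\gamma,\varepsilon)$, state $x_k=(y_k,z_k)^\top$ and force $f_k$ obeys

$$
x_{k+1}=A_\theta x_k+\begin{pmatrix}\tau^2\\ \tau\end{pmatrix}f_k,\qquad
A_\theta=\begin{pmatrix}1-\tau^2\gamma&\tau(1-\tau\varepsilon)\\-\tau\gamma&1-\tau\varepsilon\end{pmatrix}.\tag{1}
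$$

Its characteristic polynomial and its transfer function from force to position are

$$
p_\theta(\lambda)=\lambda^2-(2-\tau\varepsilon-\tau^2\gamma)\lambda+1-\tau\varepsilon,\qquad
H_\theta(\lambda)=\frac{\tau^2\lambda}{p_\theta(\lambda)}.
$$

Both roots of $p_\theta$ lie in the open unit disk exactly when

$$
\gamma>0,\qquad\varepsilon>0,\qquad\tau^2\gamma+2\tau\varepsilon<4.\tag{2}
$$

### 2.2 Random Oscillators Network

A RON consists of $N$ oscillators (1) with parameters $\theta_1,\dots,\theta_N$. Its state is $X_k=(y_k,z_k)\in\mathbb R^{2N}$, and the vector of forces is

$$
f_k=\tanh(Wy_k+Vu_{k+1}+b).
$$

We assume the following throughout.

**(A1)** The $\theta_j$ are i.i.d., with a law $\mu$ whose support is a compact subset of the region (2).

**(A2)** $W=g_N\widetilde W$, where $\widetilde W=N^{-1/2}(w_{ij})$ is independent of the $\theta_j$. The $w_{ij}$ are i.i.d. copies of a variable $w$ of mean 0 and variance 1 that is a Lipschitz function of a standard Gaussian. The scale $g_N$ may depend on $\widetilde W$, and $g_N\to\rho>0$ in probability.

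**(A3)** The input dimension is fixed. The pair $(V,b)$ is independent of $(\widetilde W,\theta_1,\dots,\theta_N)$, and its entries are bounded by a constant.

Uniform and Gaussian entries satisfy (A2). The spectral radius of $\widetilde W$ tends to 1 and its operator norm $\|\widetilde W\|$ tends to 2 (Bai and Silverstein, 2010). Thus (A2) includes the recipe of Ceni et al., which rescales a uniform matrix to spectral radius $\rho$. We call $g_N=\rho$ *deterministic scaling*.

### 2.3 Mean-square response

Let $r_0<1$ be the largest modulus of a root of $p_\theta$ for $\theta\in\operatorname{supp}\mu$. For $|\lambda|>r_0$ and $r>r_0$, set

$$
m(\lambda)=\int|H_\theta(\lambda)|^2\,d\mu(\theta),\qquad M(r)=\max_{|\lambda|=r}m(\lambda).
$$

The function $|\lambda|^2m(\lambda)$ is subharmonic, including at infinity, so $r^2M(r)$ is nonincreasing. Hence the continuous function $M$ decreases strictly to zero.

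**Definition 2.1.** The *critical coupling* and the *critical rate* are

$$
\rho_c=M(1)^{-1/2},\qquad r_*=\inf\{r>r_0:\rho^2M(r)<1\}.
$$

We have $r_*<1$ if $\rho<\rho_c$, and $r_*>1$ if $\rho>\rho_c$.

## 3 STABILITY ANALYSIS

Proofs are in the appendices. We write *w.h.p.* for "with probability tending to one as $N\to\infty$". The Jacobian along a trajectory is

$$
J_k=\begin{pmatrix}I+\tau^2(S_kW-\operatorname{diag}\gamma)&\tau(I-\tau\operatorname{diag}\varepsilon)\\
\tau(S_kW-\operatorname{diag}\gamma)&I-\tau\operatorname{diag}\varepsilon\end{pmatrix},
$$

where $S_k=\operatorname{diag}\tanh'(Wy_k+Vu_{k+1}+b)$. Let $J_*$ be this matrix with $S_k=I$. It is the Jacobian at the origin for zero input and bias.

With $\sigma=\|W\|$, $\xi=\max_j|1-\tau\varepsilon_j|$ and $\eta=\max_j|1-\tau^2\gamma_j|$, Ceni et al. proved

$$
\|J_k\|\le\max(\eta+\tau^2\sigma,\xi)+\tau\max(\xi,\gamma_{\max}+\sigma).\tag{3}
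$$

The right side is at least $1-\tau^2\gamma_{\min}+\tau\gamma_{\max}$, so it is at least 1 whenever $\tau\le1$.

Call a trajectory *$R$-admissible* if $\|X_0\|_\infty\le R$ and $\sup_k\|u_k\|_\infty\le R$.

**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) Let $\rho<\rho_c$, $r\in(r_*,1)$ and $R>0$. There is a constant $C$, independent of $N$, such that w.h.p. every $R$-admissible trajectory satisfies*

$$
\|J_{k+n-1}\cdots J_{k+1}J_k\|\le Cr^n\qquad\text{for all }k\ge0,\ n\ge1.\tag{4}
$$

*(ii) Let $b=0$, $\rho>0$ and $0<r<r_*$. For every constant $C$, w.h.p. (4) fails on the zero trajectory.*

A single event in (i) covers all times, inputs and initial states. The inputs and initial states may therefore be chosen with knowledge of $W$.

To describe the eigenspectrum, define

$$
\mathcal U(\lambda)=\frac12\sup_{s>0}\left[\int\log\big(|p_\theta(\lambda)|^2+s\tau^4|\lambda|^2\big)\,d\mu(\theta)-\frac{s}{\rho^2}\right].
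$$

**Theorem 3.2.** *Assume (A1) and (A2) with deterministic scaling and any $\rho>0$. The empirical eigenvalue distribution of $J_*$ converges weakly in probability to $\Delta\mathcal U/(4\pi)$, where $\Delta$ is the distributional Laplacian. The spectral radius of $J_*$ converges in probability to $r_*$. For each $0<r<r_*$ there is $c>0$ such that w.h.p. at least $cN$ eigenvalues have modulus greater than $r$.*

We say that the *echo state property* holds if every left-infinite input bounded by $R$ admits exactly one bounded left-infinite trajectory.

**Proposition 3.3. Sufficient and necessary conditions.** *Assume (A1)–(A3) and fix $R>0$.*

- *If $\rho<\rho_c$, then w.h.p. the echo state property holds. Moreover, any two trajectories driven by the same input bounded by $R$ approach each other exponentially, from arbitrary initial states.*
- *If $\rho>\rho_c$, $b=0$ and the scaling is deterministic, then w.h.p. the echo state property fails for the zero input.*

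**Remark 3.4 (Comparison with norm conditions).** The right side of (3) bounds $\|J_*\|$. By Theorem 3.1(ii), it is therefore asymptotically at least $r_*$.

The small-gain theorem (Zames, 1966) does apply to small $\tau$. It gives stability when $\|W\|\max_j\max_{|\lambda|=1}|H_{\theta_j}(\lambda)|<1$. Its limiting threshold is

$$
\rho_{\rm sg}=\Big(2\max_{\theta\in\operatorname{supp}\mu}\,\max_{|\lambda|=1}|H_\theta(\lambda)|\Big)^{-1}\le\frac{\rho_c}{2}.
$$

Theorem 3.1 replaces the norm by the spectral radius. It also replaces the worst oscillator by a root mean square, taken *before* maximising over frequency.

**Remark 3.5.** Our stable region is not contained in the one stated as necessary in Proposition 3.3 of Ceni et al. Their argument requires the enclosing disks themselves to lie in the unit disk, which stability does not imply. For $\tau=\gamma_j=\varepsilon_j=1$ their condition forces $W=0$. Yet the network is then $y_{k+1}=\tanh(Wy_k+Vu_{k+1}+b)$, which is stable whenever $\|W\|<1$.

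## 4 RELATED WORKS

**Echo state conditions.** Jaeger (2001) gave the norm condition. Buehner and Young (2006) and Yildiz et al. (2012) refined it by diagonal scalings. Zhang et al. (2012) analysed the factor of two between norm and spectral radius in random reservoirs. Unlike these conditions and (3), our sufficient condition is not a deterministic certificate for a given matrix.

**Mean-field theory.** The form of $\rho_c$ is known in physics. Following Sompolinsky et al. (1988), Muscinelli et al. (2019) related the onset of chaos to the frequency response of one unit. The closest work is Tomita and Teramae (2024), who derived the criterion with an averaged squared response for heterogeneous continuous-time units, using dynamical mean-field theory. Ahmadian et al. (2015) studied related spectra. We prove that the criterion controls the nonlinear network in operator norm, uniformly over inputs, initial states and time. Theorem 3.2 mostly uses standard random matrix tools.

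**Gaussian comparison.** Lemma A.1 is a matrix form of the inequality of Gordon (1985). It uses Ghirlanda–Guerra identities to make overlap matrices symmetric, a phenomenon found by Panchenko (2018). The preprint arXiv:2612.20278 already uses this mechanism to prove a matrix Gordon inequality with fixed Gram matrices. We need a variant in which the dual Gram matrix is free, and we prove it in full. The proof borrows adaptive interpolation from Barbier and Macris (2019), concentration at a maximiser from Mourrat (2021), and the argument behind Talagrand's positivity principle (see Panchenko, 2013). Removing a few large coordinates before a Lindeberg replacement follows Oymak and Tropp (2018).

## 5 EXAMPLES

Let $\gamma$ be uniform on $[\gamma_1,\gamma_2]$, with $\gamma_1<\gamma_2$. With $x=1-\cos\omega$,

$$
\frac1{H_\theta(e^{i\omega})}=\gamma-\frac{(2-\tau\varepsilon)x}{\tau^2}+i\,\frac{\varepsilon\sin\omega}{\tau}.\tag{5}
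$$

**Non-resonant oscillators.** Suppose that $\tau\varepsilon\le1$ and $\varepsilon^2\ge\gamma(2-\tau\varepsilon)$ on $\operatorname{supp}\mu$. Then

$$
|H_\theta(e^{i\omega})|^{-2}-\gamma^2=\frac{2x}{\tau^2}\big(\varepsilon^2-\gamma(2-\tau\varepsilon)\big)+\frac{4x^2}{\tau^4}(1-\tau\varepsilon)\ge0,
$$

with equality at $\omega=0$. Hence $M(1)=\int\gamma^{-2}d\mu$, and the threshold is the geometric mean $\rho_c=\sqrt{\gamma_1\gamma_2}$. By contrast, $\rho_{\rm sg}=\gamma_1/2$.

**Resonant oscillators.** Fix $[\gamma_1,\gamma_2]\subset(0,4/\tau^2)$ and let the common damping $\varepsilon$ be small. Making the real part of (5) vanish gives $\rho_{\rm sg}\le\varepsilon/(2\tau)$. When $(2-\tau\varepsilon)x/\tau^2$ lies in a small fixed neighbourhood of $[\gamma_1,\gamma_2]$, the quantity $|\sin\omega|$ is bounded below, and integration in $\gamma$ gives

$$
m(e^{i\omega})\le\frac{\pi\tau}{(\gamma_2-\gamma_1)\,\varepsilon|\sin\omega|}.
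$$

At the other frequencies $m$ stays bounded. Thus $\rho_c\ge c\sqrt\varepsilon$, and $\rho_c/\rho_{\rm sg}\to\infty$ as $\varepsilon\to0$.

## 6 CONCLUSION AND FUTURE WORKS

The mean-square response of the oscillators gives a stability threshold and a contraction rate for large RONs, and both are exact at zero bias. A nonzero bias may allow a larger threshold, which we have not determined. The case $\rho=\rho_c$, quantitative bounds on the required $N$, and trained couplings also remain open here.

## A A Gaussian comparison

For matrices of any size, write $X:Y=\operatorname{tr}(X^\top Y)$, $|X|_F^2=X:X$ and $|X|_N=|X|_F/\sqrt N$. Other notation in Appendices A and B is local.

We use Gaussian concentration and the Hoeffding and Bernstein inequalities. We also use the following bound (Vershynin, 2018). An $n_1\times n_2$ matrix with independent, centred, uniformly subgaussian entries has norm at most $c(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$.

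**Lemma A.1.** *Fix $d,B,D$, and let $N'\le N$. Let $\mathcal X$ be a nonempty set of size at most $e^{DN}$, and let $C\succeq0$ have trace at most $B^2$. For $x\in\mathcal X$, let $y_x\in\mathbb R^{N'\times d}$ satisfy $y_x^\top y_x=NC$. Let $\mathcal L_x:\mathbb R^{N'\times d}\to\mathbb R$ be smooth and 1-Lipschitz for $|\cdot|_N$, with bounded second derivatives.*

*Let $G\in\mathbb R^{N'\times N'}$ have $\mathcal N(0,1/N)$ entries and let $\Xi,Z\in\mathbb R^{N'\times d}$ have $\mathcal N(0,1)$ entries, all independent. Then*

$$
\mathbb E\min_x\Big[\mathcal L_x(\Xi C^{1/2})-\frac{|Z^\top y_x|_F}{N}\Big]\le\mathbb E\min_x\mathcal L_x(Gy_x)+o(1),
$$

*where the error depends only on $N,d,B,D$.*

*Proof.* Fix $\beta>0$ and $\delta\in(0,1)$, and put $Q(x,x')=y_x^\top y_{x'}/N$.

**Step 1: test functions.** Choose an integer $m$ with $\log m>1+\pi B^2/\delta$. Put $n_0=2^{m-1}$, $\delta_n=\delta(1+1/n)$ and $\delta'=\delta^{n_0}/n_0^2$. For $n<n_0$, let $\phi_n:\mathbb R\to[0,1]$ be even and continuous, equal to 1 on $[-\delta_{n+1},\delta_{n+1}]$ and to 0 outside $(-\delta_n,\delta_n)$. Choose an even polynomial $\tilde\phi_n$ within $\delta'$ of $\phi_n$ on $[-2B^2,2B^2]$.

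The finitely many polynomials $Q_{ab}+Q_{ba}$ and $\tilde\phi_n(Q_{ab}-Q_{ba})$ are invariant under $Q\mapsto Q^\top$. A monomial in $Q(x,x')$ has the form $F_1(x)\cdot F_2(x')$, where $F_1,F_2$ are tensor products of columns of $y/\sqrt N$. The sum of this monomial and its transposed version is half the difference of the Gram kernels of $F_1+F_2$ and $F_1-F_2$.

Our polynomials therefore lie in the span of a fixed finite family of polynomials $k_i(Q)$ that are positive semidefinite kernels. Let $g_i(x)$ be centred Gaussian fields with these covariances, independent of each other and of $G,\Xi,Z$.

**Step 2: interpolation.** Put $s=N^{2/5}$. For $t\in[0,1]$, a matrix $A\succeq0$ with $\operatorname{tr}A\le1-t$, and a real vector $v$, define

$$
\mathcal H(x)=-\beta N\mathcal L_x\big(\sqrt t\,Gy_x+\sqrt{1-t}\,\Xi C^{1/2}\big)+\beta\,y_x:(ZA^{1/2})+s\sum_iv_ig_i(x).
$$

Let $\Phi(t,A,v)=\mathbb E\log\sum_xe^{\mathcal H(x)}$. By Jensen's inequality,

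$$
0\le\Phi(t,A,v)-\Phi(t,A,0)\le cs^2|v|^2.
$$

For a large constant $\Lambda$, the maximum

$$
\Psi(t)=\max_{A,v}\big[\Phi(t,A,v)-\Lambda s^2|v-\mathbf 1|^2\big]
$$

is therefore attained, and only at points with $|v-\mathbf 1|\le1/2$. By compactness, $\Psi$ is continuous.

Fix $t>0$ and a maximiser $(A,v)$. Let $\langle\cdot\rangle$ average over independent samples $x^1,x^2,\dots$ from the measure proportional to $e^{\mathcal H}$, and write $Q^{ll'}=Q(x^l,x^{l'})$. All errors below are uniform in $t$ and in the maximiser.

**Step 3: Ghirlanda–Guerra identities.** Let $\varphi(a)$ be $\log\sum_xe^{\mathcal H(x)}$ with $v_i$ replaced by $v_i+a$. This function is convex. By the Gaussian Poincaré inequality, $\operatorname{Var}\varphi(a)\le cN$ for $|a|\le1$. Maximality gives

$$
\mathbb E\varphi(a)-\mathbb E\varphi(0)-a\,\mathbb E\varphi'(0)\le\Lambda s^2a^2.
$$

Letting $a\to0$ yields $\mathbb E\langle(g_i-\langle g_i\rangle)^2\rangle\le2\Lambda$. Bounding $\varphi'(0)=s\langle g_i\rangle$ by the difference quotients at $\pm a$ yields

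$$
\mathbb E|\varphi'(0)-\mathbb E\varphi'(0)|\le\Lambda s^2a+c\sqrt N/a\qquad(0<a\le1).
$$

Taking $a=N^{1/4}/s$, we get $\mathbb E\langle|g_i-\mathbb E\langle g_i\rangle|\rangle\le cN^{1/4}=o(s)$.

Let $f$ be a function of $x^1,\dots,x^n,G,\Xi,Z$ with $|f|\le1$. Gaussian integration by parts gives

$$
\mathbb E\langle fg_i(x^1)\rangle=sv_i\,\mathbb E\Big\langle f\Big(\sum_{l=1}^nk_i(Q^{1l})-nk_i(Q^{1,n+1})\Big)\Big\rangle.
$$

The left side equals $\mathbb E\langle f\rangle\mathbb E\langle g_i\rangle+o(s)$, and $Q^{11}=C$ is constant. Hence, for every test polynomial $k$ of Step 1,

$$
n\,\mathbb E\langle fk(Q^{1,n+1})\rangle=\mathbb E\langle f\rangle\,\mathbb E\langle k(Q^{12})\rangle+\sum_{l=2}^n\mathbb E\langle fk(Q^{1l})\rangle+o(1).\tag{6}
$$

**Step 4: symmetry.** Fix $a,b$ and put $\omega^{ll'}=Q_{ab}^{ll'}-Q_{ba}^{ll'}$, so that $\omega^{l'l}=-\omega^{ll'}$. Let $f_n$ be the indicator that $|\omega^{ll'}|>\delta_n$ for all $l<l'\le n$.

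We claim that $f_{n_0}=0$. A tournament on $2^{m-1}$ vertices contains a transitive one on $m$ vertices. So if $f_{n_0}=1$, some $m$ samples can be ordered with $\omega^{ll'}>\delta$ for $l<l'$. Hilbert's inequality says that the matrix $(1/(l'-l))$ with zero diagonal has norm at most $\pi$. It gives

$$
2\delta m(\log m-1)\le\sum_{l\ne l'}\frac{\omega^{ll'}}{l'-l}\le2\pi mB^2,
$$

contrary to the choice of $m$.

Let $p=\mathbb E\langle\mathbf 1\{|\omega^{12}|>2\delta\}\rangle$. We have

$$
f_{n+1}\ge f_n\Big(1-\sum_{l\le n}\phi_n(\omega^{l,n+1})\Big).
$$

Also $f_n\phi_n(\omega^{ll'})=0$ for $l<l'\le n$, and $\mathbb E\langle\phi_n(\omega^{12})\rangle\le1-p$. Thus (6) gives

$$
\mathbb E\langle f_{n+1}\rangle\ge p\,\mathbb E\langle f_n\rangle-2n\delta'-o(1).
$$

Iterating from $f_1=1$, we obtain $p^{n_0-1}\le\delta^{n_0}+o(1)$, so $p\le\delta+o(1)$. Consequently

$$
\mathbb E\langle|Q^{12}-Q^{21}|_F\rangle\le c_{d,B}\,\delta+o(1).\tag{7}
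$$

**Step 5: monotonicity.** Let $U_x$ be $N$ times the Euclidean gradient of $\mathcal L_x$ at its argument in $\mathcal H$. Then $|U_x|_N\le1$. Put

$$
P^{ll'}=U_{x^l}^\top U_{x^{l'}}/N,\qquad\Sigma=\mathbb E\langle P^{11}\rangle.
$$

Since $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$, the pair $(t-a,A+a\Sigma)$ is allowed for $0\le a\le t$. The covariances of the Gaussian fields are affine along this path. Gaussian interpolation gives

$$
\frac{d}{da}\Big|_{0^+}\Phi(t-a,A+a\Sigma,v)=\frac{\beta^2N}{2}\,\mathbb E\big\langle(C-Q^{12}):(\Sigma-P^{12})\big\rangle.\tag{8}
$$

The terms with second derivatives of $\mathcal L_x$ vanish because $Q^{11}=C$.

The symmetric part of $C-Q^{12}$ is

$$
E^{12}=(y_{x^1}-y_{x^2})^\top(y_{x^1}-y_{x^2})/(2N)\succeq0.
$$

Therefore $E^{12}:P^{12}\le E^{12}:(P^{11}+P^{22})/2$. Applying (6) with $n=1$ and $f=P^{11}_{ab}$ gives

$$
\mathbb E\langle E^{12}:P^{11}\rangle=\mathbb E\langle E^{12}\rangle:\Sigma+o(1),
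$$

and likewise for $P^{22}$. The antisymmetric part is controlled by (7), as $|P^{12}|_F\le1$. So (8) is at least $-\beta^2N(c_{d,B}\delta+o(1))$.

This is also a lower bound for $\liminf_{a\downarrow0}(\Psi(t-a)-\Psi(t))/a$, at every $t>0$. By continuity,

$$
\Psi(0)\ge\Psi(1)-\beta^2N(c_{d,B}\delta+o(1)).
$$

Finally, $\Psi(1)\ge-\beta N\,\mathbb E\min_x\mathcal L_x(Gy_x)$. Since $y_x:(ZA^{1/2})\le|Z^\top y_x|_F$ when $\operatorname{tr}A\le1$,

$$
\Psi(0)\le DN+cs^2-\beta N\,\mathbb E\min_x\big[\mathcal L_x(\Xi C^{1/2})-|Z^\top y_x|_F/N\big].
$$

The lemma thus holds with error $D/\beta+c_{d,B}\beta\delta+o(1)$. Let $N\to\infty$, then $\delta\to0$, then $\beta\to\infty$. ∎

## B Decoupling the recurrent matrix

Call a pair $(\Gamma_1,\Gamma_2)$ *$\alpha$-thin* if both matrices have $N$ rows and at most $\alpha N$ columns, and all their entries are independent, each distributed as $N^{-1/2}w$ or as $\mathcal N(0,1/N)$.

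**Lemma B.1.** *Fix $d$, $B$ and $\alpha>0$. Let $\mathcal K$ be a random compact set of pairs $(h,y)$ of $N\times d$ matrices with $|y|_N\le B$, independent of $\widetilde W$. For a thin pair independent of $\mathcal K$, let $\mathcal D$ be the event that some $(h,y)\in\mathcal K$ and some matrix $Y$ satisfy*

$$
Y^\top Y=y^\top y,\qquad|h-\Gamma_1Y|_N\le|\Gamma_2^\top y|_N+1.\tag{9}
$$

*Then, uniformly in $\mathcal K$,*

$$
\mathbb P\big(\exists(h,y)\in\mathcal K:h=\widetilde Wy\big)\le e^{\alpha N}\max_{\alpha\text{-thin pairs}}\mathbb P(\mathcal D)+o(1).
$$

*Proof.* Put $\delta=1/15$. Let $\alpha_1>0$ be small, $k=\lfloor\alpha_1N\rfloor$ and $L=3B/\sqrt{\alpha_1}$.

**Step 1: removing large rows.** Suppose that $\|\widetilde W\|\le3$ and $h=\widetilde Wy$. Choose a set $\mathcal A$ of $k$ indices containing all rows of $y$ of norm greater than $L$. Write $y=y^s+y^b$, with the two terms supported on $\mathcal A$ and $\mathcal A^c$ respectively. Choose a set $\mathcal B$ of $k$ indices containing all rows of $\widetilde Wy^b$ of norm greater than $L$. Both choices are possible by Markov's inequality. From a fixed finite family of matrices $C\succeq0$ with $\operatorname{tr}C\le B^2$, choose one such that

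$$
\big|\big((y^b)^\top y^b/N\big)^{1/2}-C^{1/2}\big|_F\le\delta.\tag{10}
$$

Call $(\mathcal A,\mathcal B,C)$ a *type* of the solution. For large $N$ there are at most $e^{\alpha_2N}$ types, where $\alpha_2\to0$ as $\alpha_1\to0$.

Fix a type. Condition on $\mathcal K$ and on all entries of $\widetilde W$ outside the block $W^\circ=\widetilde W_{\mathcal B^c\mathcal A^c}$. Consider the pairs in $\mathcal K$ for which:

- (10) holds;
- $h-\widetilde Wy^s$ and $\widetilde Wy^b$ agree on the rows in $\mathcal B$;
- $p=(h-\widetilde Wy^s)_{\mathcal B^c}$ and $y_{\mathcal A^c}$ have all rows of norm at most $L$.

This set is determined by the conditioning. A solution of the given type belongs to it and satisfies $p=W^\circ y_{\mathcal A^c}$, so we may assume that the set is nonempty. Among the corresponding pairs $(p,y_{\mathcal A^c})$, choose a net $(p_x,y_x)_{x\in\mathcal X}$ that approximates both components within $\delta$ in $|\cdot|_N$. We can take $|\mathcal X|\le e^{DN}$ with $D=D(d,L)$.

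**Step 2: passing to Gaussians.** Apply $\chi(a)=L'\tanh(a/L')$ entrywise, with $L'$ chosen below, and set

$$
\mathcal L_x(X)=\big(\delta^2+|\chi(p_x-X)|_N^2\big)^{1/2},\qquad\mathcal M=\min_x\mathcal L_x(W^\circ y_x).
$$

A solution of this type with $\|\widetilde W\|\le3$ forces $\mathcal M\le5\delta$. As a function of the Gaussians generating $W^\circ$, the variable $\mathcal M$ is $cB/\sqrt N$-Lipschitz. So if $\mathbb E\mathcal M>6\delta$, such a solution has conditional probability at most $e^{-c_1N}$. Here $c_1>0$ does not depend on $\alpha_1$ or $L'$.

Suppose instead that $\mathbb E\mathcal M\le6\delta$. The entries of $y_x$ are bounded, and so are $\chi$ and its first three derivatives. For fixed $\beta$, the third derivative of

$$
\log\sum_x\exp\big(-\beta N\mathcal L_x(W^\circ y_x)\big)
$$

in any single entry of $W^\circ$ is therefore bounded independently of $N$. Replace the entries one at a time by $\mathcal N(0,1/N)$ variables. By Taylor's formula, the expectation changes by $O(N^2N^{-3/2})=o(N)$ in total. After division by $-\beta N$, the displayed quantity is within $D/\beta$ of the minimum. Letting $N\to\infty$ and then $\beta\to\infty$ gives

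$$
\mathbb E\min_x\mathcal L_x(Gy_x)\le6\delta+o(1).
$$

**Step 3: comparison.** Write $y_x=O_x(y_x^\top y_x)^{1/2}$, where $O_x$ has orthonormal columns. Apply Lemma A.1 to the matrices $O_x(NC)^{1/2}$, which are within $\delta$ of $y_x$ by (10). Since $\mathbb E\|G\|\le2$ and $\mathbb E\|Z\|\le\sqrt N+\sqrt d$,

$$
\mathbb E\min_x\big[|\chi(p_x-\Xi C^{1/2})|_N-|Z^\top y_x|_F/N\big]\le9\delta+o(1).
$$

We have $|a-\chi(a)|\le|a|^3/(3L'^2)$, and the entries of $p_x$ are bounded by $L$. For $L'=L'(d,B,L)$ large, deleting $\chi$ therefore adds at most $\delta$ to the expectation. By Gaussian concentration, with conditional probability $1-o(1)$ some $x$ satisfies

$$
|p_x-\Xi C^{1/2}|_N\le|Z^\top y_x|_F/N+11\delta.\tag{11}
$$

**Step 4: assembling the thin pair.** Extend $\Xi$ to $\bar\Xi$ by fresh Gaussian rows indexed by $\mathcal B$, and put

$$
\Gamma_1=[\widetilde W_{\cdot\mathcal A},\ N^{-1/2}\bar\Xi].
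$$

Let $\Gamma_2$ equal $[(\widetilde W_{\mathcal B\mathcal A^c})^\top,\ N^{-1/2}Z]$ on the rows in $\mathcal A^c$, with fresh $\mathcal N(0,1/N)$ entries on the rows in $\mathcal A$. Unconditionally, this is an $\alpha$-thin pair independent of $\mathcal K$, provided that $\alpha_1<\alpha$ and $N$ is large.

Take a pair $(h,y)$ corresponding to the index in (11), and let $Y$ stack $y_{\mathcal A}$ above $(y_x^\top y_x)^{1/2}$. Then $Y^\top Y=y^\top y$, and

$$
|\Gamma_2^\top y^b|_N^2=|(\widetilde Wy^b)_{\mathcal B}|_N^2+|Z^\top y_x|_F^2/N^2.
$$

The matrix $h-\widetilde Wy^s$ equals $p_x$ on $\mathcal B^c$ and $\widetilde Wy^b$ on $\mathcal B$. Hence (10) and (11) give

$$
|h-\Gamma_1Y|_N\le|\Gamma_2^\top y|_N+11\delta+\frac{\delta\|\bar\Xi\|}{\sqrt N}+\frac{B\|\bar\Xi_{\mathcal B}\|}{\sqrt N}+B\|(\Gamma_2)_{\mathcal A}\|.
$$

For small $\alpha_1$, the last three terms sum to at most $4\delta$ with conditional probability $1-o(1)$. Then (9) holds.

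In both cases of Step 2, a solution of the given type with $\|\widetilde W\|\le3$ has conditional probability at most $e^{-c_1N}$ plus twice the conditional probability of $\mathcal D$. Remove the conditioning and sum over types, with $\alpha_1$ so small that $\alpha_2<\min(\alpha,c_1)$. ∎

## C Proof of Theorem 3.1(i)

We first bound a product of fixed length after a washout period. The constant must not depend on that length.

**Lemma C.1.** *Let $r_0<r<1$ and $\bar g>0$ satisfy $q:=\bar g\sqrt{M(r)}<1$. There is $C_0$ such that, for every $R>0$ and $n\ge1$, some integer $\ell$ has the following property. W.h.p., for all $W=g\widetilde W$ with $g\in[0,\bar g]$, all $\|X_{-\ell}\|_\infty\le R$ and all inputs bounded by $R$,*

$$
\|J_{n-1}\cdots J_0\|\le C_0r^n.
$$

*The same bound holds for $J_*^n$ without the restriction $r<1$.*

*Proof.* **Step 1: a weighted system.** Let $X'_k=(y'_k,z'_k)=J_{k-1}\cdots J_0X'_0$, where $\|X'_0\|_2=\sqrt N$. For a constant $K$ chosen below, form the $N\times d$ matrix $\mathbf y$ with columns

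$$
Kr^{-k}y_k\quad(-\ell\le k\le n),\qquad r^{-k}y'_k\quad(0\le k\le n).
$$

We call these the state block and the tangent block. A prime denotes the tangent block of any matrix with $d$ columns.

Put $\mathbf h=\widetilde W\mathbf y$. For a row $(a,a')\in\mathbb R^d$, let $F_j(a,a')$ have state and tangent components

$$
\frac{Kr^{-k}}{\bar g}\tanh\zeta_{jk},\qquad\frac g{\bar g}\tanh'(\zeta_{jk})\,a'_k,\qquad\text{where }\ \zeta_{jk}=\frac{gr^ka_k}{K}+(Vu_{k+1}+b)_j.
$$

We condition on $(V,b)$. The maps $F_j$ depend on a parameter $\vartheta$, which consists of $g$ and finitely many inputs and ranges over a compact set of fixed dimension.

Expand $H_\theta(\lambda)=\sum_{i\ge1}c_\theta(i)\lambda^{-i}$. Let $T_\theta$ act on each block as the lower triangular Toeplitz matrix with $\bar g\,r^{-i}c_\theta(i)$ on its $i$th subdiagonal. Solving (1) and its linearisation gives

$$
\mathbf y=\mathbf e+TF(\mathbf h).\tag{12}
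$$

Here $T$ and $F$ act on row $j$ by $T_{\theta_j}$ and $F_j$, and $\mathbf e$ is the unforced response to the initial states. By Parseval's identity,

$$
\int T_\theta^\top T_\theta\,d\mu\preceq q^2I,\qquad\int T_\theta T_\theta^\top\,d\mu\preceq q^2I.\tag{13}
$$

For $r_1\in(r_0,r)$, compactness gives $\|A_\theta^i\|\le cr_1^i$ on $\operatorname{supp}\mu$. So the matrices $T_\theta$ are bounded independently of $n$ and $\ell$, and $|\mathbf e|_N\le c(1+KRr^\ell)$. Choose $c_0$, independent of $n,K,\ell,R$, such that:

- $\|T_\theta\|\le c_0$ on $\operatorname{supp}\mu$;
- $|\mathbf e|_N\le c_0$ whenever $KRr^\ell\le1$;
- both matrices of a 1-thin pair have norm at most $c_0$ with probability at least $1-e^{-N}$.

**Step 2: choice of constants.** Fix $q<q_1<q_2<1$ and set

$$
\Delta_0=\frac{c_0^2+3}{1-q_2},\qquad C_1=1+\frac{2c_0+1+c_0q_2\Delta_0/q_1}{1-q}.
$$

These do not depend on $n$. Given $n$, make the following choices in order.

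1. When $\|\widetilde W\|\le3$, (3) gives $|\mathbf y'|_N\le B'$, with $B'$ independent of $K$ and $\ell$.
2. Let $[\,\cdot\,]_\kappa$ clip each entry to $[-\kappa,\kappa]$. Choose $\kappa$ so that $\mathbb E|\Gamma_1Y'-[\Gamma_1Y']_\kappa|_N^2\le1/4$ for all thin pairs and all fixed $Y'$ with $|Y'|_N\le B'$. This is possible because fourth moments bound the expectation by $cB'^4/\kappa^2$.
3. Choose $K$ with $1+\bar g\kappa/K\le q_2/q_1$.
4. Choose $\ell$ with $KRr^\ell\le1$.
5. Choose $B$ such that $|\mathbf y|_N\le B$ whenever $\|\widetilde W\|\le3$. This is possible because $\tanh$ is bounded.

Let $\mathcal K$ consist of all $(\mathbf h,\mathbf y)$ that satisfy (12) for some $\vartheta$ and some $|\mathbf e|_N\le c_0$, together with

$$
|\mathbf y|_N\le B,\qquad|\mathbf h|_N\le3B,\qquad C_1\le|\mathbf y'|_N\le B'.
$$

This compact set is independent of $\widetilde W$. We show that its event $\mathcal D$ from Lemma B.1 is exponentially unlikely.

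**Step 3: uniform estimates.** Take an $\alpha$-thin pair with $\alpha\le1$, independent of the $\theta_j$. Let $\widehat F$ be $F$ with $a'$ replaced by $[a']_\kappa$. Put $\hat{\mathbf h}=\Gamma_1Y$ and $\hat{\mathbf y}=T\widehat F(\hat{\mathbf h})$.

We claim that there is $c'>0$ with the following property, for all sufficiently small $\alpha$ and large $N$. With probability at least $1-e^{-c'N}$, we have $\|\Gamma_1\|,\|\Gamma_2\|\le c_0$ and

$$
\begin{aligned}
&\text{(a)}\ \ |T^\top(\Gamma_2U)|_N\le q_1,&\qquad&\text{(b)}\ \ (\Gamma_2U):\hat{\mathbf y}\le N,\\
&\text{(c)}\ \ |\hat{\mathbf y}'|_N\le q|Y'|_N+1,&&\text{(d)}\ \ |\hat{\mathbf h}'-[\hat{\mathbf h}']_\kappa|_N\le1,
\end{aligned}
$$

for all $\vartheta$, all $|U|_N\le1$, and all $Y$ with $|Y|_N\le B$ and $|Y'|_N\le B'$.

First fix $(U,Y,\vartheta)$. The rows are then independent. Within row $j$, the parameter $\theta_j$ and the rows of $\Gamma_1$ and $\Gamma_2$ are also independent.

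By (13), the squared left sides of (a) and (c) have means at most $q^2$ and $q^2|Y'|_N^2$. The squared left side of (d) has mean at most $1/4$. All three are averages of independent subexponential variables. The left side of (b) is a sum of independent centred subgaussian variables, since $\widehat F$ is bounded. By the Bernstein and Hoeffding inequalities, (a)–(d) hold with a fixed positive margin, except with probability $Ce^{-cN}$. These constants do not depend on $\alpha$.

When $\|\Gamma_1\|,\|\Gamma_2\|\le c_0$, both sides of each inequality, with (b) divided by $N$, are Lipschitz in $(U,Y,\vartheta)$. We use $|\cdot|_N$ for $U$ and $Y$, and the Lipschitz constants do not depend on $\alpha$ or $N$. A net fine enough to preserve the inequalities has at most $e^{C(\alpha N+1)}$ points. A union bound proves the claim.

**Step 4: closing the loop.** Suppose that the estimates of Step 3 hold and that $(\mathbf h,\mathbf y)\in\mathcal K$ satisfies (9). Then $|Y|_N=|\mathbf y|_N$ and $|Y'|_N=|\mathbf y'|_N$. Put $\Delta=|\mathbf h-\hat{\mathbf h}|_N$.

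Each state component of $F$ is 1-Lipschitz in $a_k$. The coefficient of $a'_k$ has modulus at most 1, and it is $(\bar g/K)$-Lipschitz in $a_k$ because $k\ge0$. With (d), this gives

$$
|F(\mathbf h)-\widehat F(\hat{\mathbf h})|_N\le\Big(1+\frac{\bar g\kappa}K\Big)\Delta+1\le\frac{q_2}{q_1}\Delta+1.
$$

Now write

$$
\mathbf y=\mathbf e+\hat{\mathbf y}+T\big(F(\mathbf h)-\widehat F(\hat{\mathbf h})\big).\tag{14}
$$

By duality, (a) gives $|\Gamma_2^\top(Tf)|_N\le q_1|f|_N$ for every matrix $f$, and (b) gives $|\Gamma_2^\top\hat{\mathbf y}|_N\le1$. Inserting (14) into (9) yields

$$
\Delta\le c_0^2+3+q_2\Delta,
$$

so $\Delta\le\Delta_0$. The tangent block of (14), together with (c), then gives

$$
|\mathbf y'|_N\le c_0+q|\mathbf y'|_N+1+c_0(q_2\Delta_0/q_1+1).
$$

Thus $|\mathbf y'|_N\le C_1-1$, contrary to the definition of $\mathcal K$. It follows that $\mathbb P(\mathcal D)\le e^{-c'N}$.

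Apply Lemma B.1 with a small $\alpha<c'$. W.h.p., every actual trajectory and tangent vector satisfy $|\mathbf y'|_N<C_1$. Hence $\|y'_k\|_2\le C_1r^k\sqrt N$ for $0\le k\le n$. Since $z'_n=(y'_n-y'_{n-1})/\tau$, the first assertion follows.

For $J_*$, delete the state block and take $F_j(a')=(g/\bar g)a'$. The same proof applies without $K$ and $\ell$. The restriction $r<1$ was used only in estimates involving the state block. ∎

*Proof of Theorem 3.1(i).* Choose $r'\in(r_*,r)$ and $\bar g>\rho$ with $\bar g^2M(r')<1$. W.h.p., $0\le g_N\le\bar g$ and $\|\widetilde W\|\le3$.

Since $\|f_k\|_\infty\le1$, equation (1) confines all $R$-admissible trajectories to a cube $\|X\|_\infty\le R'$, with $R'\ge R$ independent of $N$. Apply Lemma C.1 with $r'$, $R'$ and a length $n_1$ for which $C_0(r')^{n_1}\le r^{n_1}$. The lemma covers all initial states and inputs, so it applies to every time shift of every admissible trajectory. Each block of $n_1$ Jacobians that starts at time $\ell$ or later therefore has norm at most $r^{n_1}$.

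Any product in (4) consists of such blocks and at most $\ell+n_1$ other factors. By (3), each of those factors is bounded by a constant. ∎

## D Proofs of Theorem 3.2 and Theorem 3.1(ii)

We use two published results. In both, $D_N$ is a deterministic complex diagonal matrix with uniformly bounded entries, and $\widetilde W$ is as in (A2).

**Theorem D.1** (Dozier and Silverstein, 2007). *Suppose that the empirical law of the squared moduli of the diagonal entries of $D_N$ converges to $\nu_0$. Then the empirical law of the squared singular values of $D_N-\rho\widetilde W$ converges almost surely to a deterministic law $\nu$. For $t>0$, the function $G(t)=\int(x+t)^{-1}d\nu(x)$ satisfies*

$$
G=\int\frac{d\nu_0(x)}{x/v+tv},\qquad v=1+\rho^2G.
$$

**Theorem D.2** (Tao and Vu, 2010; see Bordenave and Chafaï, 2012, Section 4). *There are $c,C>0$ and $a\in(0,1)$ such that w.h.p. the singular values $s_1\ge\dots\ge s_N$ of $D_N-\rho\widetilde W$ satisfy $s_N\ge N^{-C}$, and $s_{N-i}\ge ci/N$ for $N^a\le i<N$.*

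*Proof of Theorem 3.2.* Fix $\lambda\ne0$. Subtract $\tau$ times the second block row of $\lambda I-J_*$ from the first. The first block row becomes $((\lambda-1)I,\,-\tau\lambda I)$, and so

$$
\det(\lambda I-J_*)=(\tau^2\lambda)^N\det(D_N-\rho\widetilde W),\qquad D_N=\operatorname{diag}\frac{p_{\theta_j}(\lambda)}{\tau^2\lambda}.
$$

Condition on the $\theta_j$. By the law of large numbers, Theorem D.1 applies with $\nu_0$ the law of $|p_\theta(\lambda)|^2/(\tau^4|\lambda|^2)$. With $s=tv^2$, its equation reads

$$
\rho^2\int\frac{d\nu_0(x)}{x+s}=1-\sqrt{t/s}.
$$

This is the stationarity condition of the strictly concave problem

$$
\mathcal I(t)=\max_{s>0}\left[\int\log(x+s)\,d\nu_0(x)-\frac{(\sqrt s-\sqrt t)^2}{\rho^2}\right].
$$

Differentiating at the maximiser gives $\mathcal I'(t)=(v-1)/\rho^2=G(t)$. Also $\mathcal I(t)-\log t\to0$ as $t\to\infty$, because $v=1+O(1/t)$. Hence $\mathcal I(t)=\int\log(x+t)\,d\nu(x)$.

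Theorem D.2 and the bound $\|\widetilde W\|\le3$ make the logarithm uniformly integrable, in probability, for the empirical singular value laws. Letting $t\downarrow0$, we obtain

$$
N^{-1}\log|\det(\lambda I-J_*)|\to\mathcal U(\lambda)\quad\text{in probability}.\tag{15}
$$

When $\|\widetilde W\|\le3$, the eigenvalues $\lambda_1,\dots,\lambda_{2N}$ of $J_*$ are uniformly bounded. The left side of (15) is then bounded in $L^2$ of any fixed disk or circle. So (15) also holds in $L^1$ of those sets, in probability. Taking Laplacians gives the limiting eigenvalue distribution.

Averaging over $|\lambda|=r$ gives

$$
\frac1N\sum_i\log^+\frac{|\lambda_i|}r\ \to\ \frac1{2\pi}\int_0^{2\pi}\mathcal U(re^{i\omega})\,d\omega-2\log r.\tag{16}
$$

Letting $s\downarrow0$ in the definition of $\mathcal U$ shows that $\mathcal U\ge\int\log|p_\theta|\,d\mu$. By Jensen's formula, the circular mean of the latter function is at least $2\log r$.

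If $r<r_0$, the second inequality is strict, since $p_\theta$ has a root of modulus greater than $r$ with positive $\mu$-probability. If $r_0<r<r_*$, then $m(\lambda)>\rho^{-2}$ on an arc of the circle. On that arc, the bracket defining $\mathcal U$ has derivative $m(\lambda)-\rho^{-2}>0$ at $s=0$, so the first inequality is strict.

In both cases the limit in (16) is positive. Since the eigenvalues are bounded, a positive fraction of them have modulus greater than $r$. The case $r=r_0<r_*$ follows by increasing $r$.

For $r>r_*$, the last assertion of Lemma C.1 shows that, for each fixed $n$, the spectral radius is w.h.p. at most $C_0^{1/n}r$. Let $n\to\infty$ and $r\downarrow r_*$. ∎

*Proof of Theorem 3.1(ii).* Write $J_*(g)$ for $J_*$ with $W=g\widetilde W$. Choose $r'\in(r,r_*)$ and a fixed $n$ with $Cr^n<(r')^n/2$. By Theorem 3.2, w.h.p. $\|J_*(\rho)^n\|\ge(r')^n$. Since $g_N\to\rho$, we have $\|J_*(g_N)^n-J_*(\rho)^n\|\to0$ in probability. Thus w.h.p. $\|J_*(g_N)^n\|>Cr^n$. ∎

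## E Proof of Proposition 3.3

By (1) and $\|f_k\|_\infty\le1$, there is $R_0\ge R$, independent of $N$, such that every trajectory eventually stays in the cube $\|X\|_\infty\le R_0$. We can take $R_0$ so that the cube also contains all trajectories started from zero and all bounded left-infinite trajectories.

Let $\rho<\rho_c$ and apply Theorem 3.1(i) with $R_0$. Integrating (4) along the segment between two initial states in the cube gives, for a common input,

$$
\|X_n-\bar X_n\|_2\le Cr^n\|X_0-\bar X_0\|_2.
$$

This proves exponential convergence from arbitrary initial states, and uniqueness of the bounded left-infinite trajectory. It also shows that the trajectories started from zero at time $-n$ form a Cauchy sequence at each fixed time. Their limit gives existence.

Now let $\rho>\rho_c$, $b=0$, $g_N=\rho$ and $u\equiv0$. By Theorem 3.2, w.h.p. $J_*$ has an eigenvalue outside the closed unit disk, so the origin is Lyapunov unstable. There are then $\delta>0$ and initial states tending to zero whose orbits leave the ball of radius $\delta$. Their first exit times tend to infinity. Shift these times to zero and extract a pointwise convergent subsequence. The limit is a bounded left-infinite trajectory with $\|X_0\|_2\ge\delta$. It differs from the zero trajectory, so the echo state property fails. ∎
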